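# The Exact Memorization Capacity of Differentially Private SGD with Bounded Domain and Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

When Differentially Private SGD clips its gradients and projects its parameters onto a ball (DPSGD-DC), its Rényi privacy loss stops growing with the number of iterations. Membership inference attacks on it have also been observed to level off. We ask how much the final model can remember about the whole training set, and at what level the best attack saturates. We answer both questions exactly in high dimension. We show that (i) for every loss and every number of iterations, the information stored per parameter is at most $\frac12\log(1+\kappa^2)$ up to a vanishing correction, where $\kappa$ is an explicit function of the hyperparameters; (ii) losses with a dimension-free smoothness constant come arbitrarily close to this capacity on i.i.d. data, which determines the optimal trade-off between true and false positives; and (iii) below a sharp curvature threshold, the algorithm forgets its past in logarithmically many steps, without convexity. The upper bound rests on a sharp entropy inequality for a Gaussian step preceded by an arbitrary displacement of bounded size.

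## 1 Introduction

Differentially Private SGD (DPSGD) (Abadi et al. 2016) limits what a trained model reveals by clipping gradients and adding Gaussian noise. If only the final model is released, the noise of later iterations also erases what earlier iterations wrote. How much survives this erasure is a basic question about the algorithm.

Most work on this question studies two adjacent datasets. For smooth convex losses, Altschuler and Talwar (2022), building on Feldman et al. (2018), proved that the Rényi differential privacy (RDP) loss on a bounded domain reaches a plateau. Asoodeh and Diaz (2023), Kong and Ribero (2024), and Chien and Li (2024) obtained convergent privacy bounds without convexity.

Liang et al. (2025) analyzed DPSGD with double clipping (DPSGD-DC), whose domain is a Euclidean ball. They proved a closed-form RDP plateau for smooth non-convex losses. They supported it with membership inference attacks (MIA), whose success levels off at a height that depends on the radius.

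These two plateaus concern different quantities. RDP protects the worst record, whereas the attack is scored on a typical one. To expose a typical record, the model must hold information about a constant fraction of the records simultaneously. It must also keep repairing this information against the noise, using steps of bounded length. This leads to our question:

> *How much information can DPSGD-DC keep in its iterate, and what ceiling does this place on membership inference?*

The answer depends on the dimension $d$, which does not appear in the RDP plateau. Let $C$ be the clipping threshold, $D$ the radius, $\eta$ the step size and $\sigma$ the noise scale. When the steps are short and the noise dominates the gradient, the capacity is approximately
$$\frac d2\log\left(1+\Big(\frac{2CD}{\eta d\sigma^2}\Big)^2\right)\ \text{nats}.\tag{1}$$
The signal-to-noise ratio here scales as $\sigma^{-4}$. Moreover, beyond a critical dimension, a larger model can store *less*.

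**Table 1.** Bounds on the divergence $\mathrm{kl}(\mathrm{TPR}\Vert\mathrm{FPR})$ between the true and false positive rates of an attack, for $n$ i.i.d. records and $T$ iterations. The first row lists the RDP plateau at constant order.

| Reference | Losses | Bound | Uniform in $T$? |
|---|---|---|---|
| Liang et al. (2025) | $L$-smooth | $\mathcal O\big((1+\eta L)^2D^2/(\eta\sigma)^2\big)$ | yes |
| Pensia, Jog, and Loh (2018) | any | $\frac{Td}{2n}\log\big(1+\frac{C^2}{d\sigma^2}\big)$ | no |
| Gaussian capacity of the last step | any | $\frac d{2n}\log\big(1+\frac{(D+\eta C)^2}{\eta^2d\sigma^2}\big)$ | yes |
| **This paper (optimal)** | any | $(1+o(1))\frac d{2n}\log(1+\kappa^2)$ | yes |

### 1.1 Contributions

- We bound the mutual information between the dataset and the last iterate. The bound is non-asymptotic, uniform in $T$, and requires nothing of the loss (Theorem 3.3).
- We prove that the bound is asymptotically exact, including its constant, for smooth losses, i.i.d. data and every batch size. This determines the whole limiting trade-off curve of the best attack (Theorem 3.6).
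- We show that in high dimension, if $4LD^2<\eta d\sigma^2$, any number of iterations is as private as logarithmically many, up to a small error in total variation. The constant $4$ is sharp for the underlying forgetting time (Theorem 3.9).

### 1.2 Other Related Works

Mutual information controls generalization (Xu and Raginsky 2017). Pensia, Jog, and Loh (2018) bounded it for noisy iterative methods by adding one Gaussian capacity per step. The max-information bounds of Lampert, Cairney-Leeming, and Zakerinia (2026) likewise cover the entire trajectory. Harel et al. (2025) obtained a time-uniform bound for Langevin dynamics from its Gibbs stationary law. Their information term is linear in the inverse temperature. Clipped updates need not have a Gibbs law, and our argument does not use one.

Our upper bound starts from a comparison of rate-distortion with channel information, as in Grover and Sahai's (2010) treatment of Witsenhausen's counterexample. We make the comparison exact for our problem by putting the score function into the estimator and applying Stam's (1959) inequality.

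Our lower bound runs a program inside the training dynamics. This idea appears in Abbe and Sandon (2020). Annamalai (2024) designed losses that store membership evidence in the iterate on an unbounded domain. What our program stores is a lossy membership tester in the sense of Carter et al. (1978) and Pagh and Rodler (2001). Finally, Theorem 3.9 is a counterpart, for the projected chain, of the fast mixing of diffusions on high-dimensional spheres (Bakry and Émery 1985).

### 1.3 Organization

Section 2 fixes the setting. Section 3 states the results and sketches the proofs. Section 4 evaluates the bound, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Notations.** Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version, $I$ for mutual information and $h$ for differential entropy. For a random vector $X\in\mathbb R^d$, let
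$$N(X)=\frac d{2\pi e}e^{2h(X)/d},\qquad \Delta(X)=\frac d2\log\frac{\mathbb E\|X\|^2}{N(X)}.$$
Thus $\Delta(X)$ is the relative entropy of $X$ with respect to the centered isotropic Gaussian with the same second moment. We write $\Delta(X\mid r)$ for its value on the conditional law of $X$ given $r$.

### 2.1 Membership Inference Attack (MIA)

**Definition 2.1.** Let $\mathcal D=(\xi_1,\dots,\xi_n)$ and $\xi'$ be i.i.d. records, and let $\theta$ be a model trained on $\mathcal D$. An *attack* is a possibly randomized test $\mathcal A(\theta,\xi)\in\{0,1\}$, which may depend on the loss and the data distribution. Its rates are
$$\mathrm{TPR}=\frac1n\sum_i\Pr[\mathcal A(\theta,\xi_i)=1],\qquad \mathrm{FPR}=\Pr[\mathcal A(\theta,\xi')=1].$$

Data processing, convexity of $\mathrm{kl}$, and independence of the records give the standard bound
$$n\,\mathrm{kl}(\mathrm{TPR}\Vert\mathrm{FPR})\le\sum_iI(\xi_i;\theta)\le I(\mathcal D;\theta).\tag{2}$$

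### 2.2 DPSGD with Double Clipping (DPSGD-DC)

Starting from $\theta_0=0$, the algorithm iterates
$$\theta_{t+1}=\Pi\Big(\theta_t-\eta\Big(\frac1b\sum_{\xi\in\mathcal B_t}\mathrm{clip}_C(\nabla l_\xi(\theta_t))+\zeta_t\Big)\Big),\qquad\zeta_t\sim\mathcal N(0,\sigma^2I_d).$$
Here $\Pi$ and $\mathrm{clip}_C$ are the projections onto the centered balls of radii $D$ and $C$. The batches $\mathcal B_t$ are independent, and each consists of $b$ of the $n$ records, chosen uniformly. A loss is *$L$-smooth* if its gradient is $L$-Lipschitz.

Our results depend on the dimensionless parameters
$$a=\frac{\eta C}D,\qquad v=\frac{\eta^2d\sigma^2}{D^2},\qquad\ell=\eta L.$$
In the proofs we measure length in units of $D$. The update then reads
$$V_t=\theta_t+u_t,\qquad Y_t=V_t+G_t,\qquad\theta_{t+1}=\rho_tY_t,\tag{3}$$
where $\|u_t\|\le a$, $G_t\sim\mathcal N(0,\frac vdI_d)$, and $\rho_t=1/\max\{1,\|Y_t\|\}$.

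## 3 Main Theoretical Results

**Definition 3.1** (Capacity). For $a,v>0$, let
$$\kappa(a,v)=\max_{(m-1)^2+\tau^2\le a^2}\frac{\tau\big(m+\sqrt{m^2+\tau^2+v}\big)}{\tau^2+v},\qquad\mathsf{Cap}(a,v)=\frac12\log\big(1+\kappa(a,v)^2\big).$$

Both functions are continuous. The maximization splits a step into a radial part $m-1$ and a tangential part $\tau$. Taking $m=1$ gives the lower bound below, and $m^2+\tau^2\le(1+a)^2$ gives the upper bound:
$$\kappa_0\le\kappa\le\kappa_0\sqrt{(1+a)^2+v},\qquad
\kappa_0=\max_{0\le\tau\le a}\frac{2\tau}{\tau^2+v}=\begin{cases}\dfrac{2CD}{\eta(C^2+d\sigma^2)},&C\le\sigma\sqrt d,\\[2ex]\dfrac D{\eta\sigma\sqrt d},&C\ge\sigma\sqrt d.\end{cases}\tag{4}$$

### 3.1 Capacity Analysis of DPSGD-DC

The key lemma says that a bounded displacement followed by Gaussian noise cannot push $\Delta$ past the capacity.

**Lemma 3.2** (Entropy inequality with bounded displacement). *Let $r\in[0,1]$ and $X,V\in\mathbb R^d$ be jointly distributed, with $\mathbb E[\|X\|^2\mid r]=1$ and $\mathbb E[\|V-rX\|^2\mid r]\le a^2$. Let $G\sim\mathcal N(0,\frac vdI_d)$ be independent of $(r,X,V)$. Then*
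$$\mathbb E\,\Delta(X\mid r)\le d\,\mathsf{Cap}(a,v)\quad\Longrightarrow\quad\mathbb E\,\Delta(V+G\mid r)\le d\,\mathsf{Cap}(a,v).$$

*Proof sketch.* If $Y=V+G$ has low entropy, Stam's inequality forces $\mathbb E[G\mid Y]$ to be large. Then $X$ can be estimated accurately from $Y$, so $X$ must already have had low entropy. The worst case reduces to a problem about four vectors in a Hilbert space, which we solve exactly in Appendix B.1. ∎

**Theorem 3.3** (Capacity bound). *Let $a_d=\sqrt{a^2+(1+a)/d}$ and*
$$B=d\,\mathsf{Cap}(a_d,v)+1+\log\Big(2+\frac{\sqrt d}2\log\Big(1+\frac{(1+a)^2}v\Big)\Big).$$
*There is a probability measure $\nu$, depending only on $(d,a,v,D)$, such that*
$$\mathrm{KL}(\mathrm{Law}(\theta_T)\Vert\nu)\le B$$
*for every loss, every fixed dataset and every $T\ge1$. Consequently, $I(\mathcal D;\theta_T)\le B$ for every distribution of the dataset.*

*Proof sketch.* We track how far the direction of $\theta_t$ is from uniform, given its norm. Projection cannot increase this quantity. Giving the direction an independent Gaussian length turns the quantity into $\Delta$, at the price of replacing $a$ by $a_d$. Lemma 3.2 then closes an induction over $t$. See Appendix B.2. ∎

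Together with (2) and Pinsker's inequality, this gives the following bound.

**Proposition 3.4** (Ceiling for MIA). *For i.i.d. records, every loss, every $T$ and every attack satisfy*
$$\mathrm{kl}(\mathrm{TPR}\Vert\mathrm{FPR})\le B/n,\qquad\mathrm{TPR}-\mathrm{FPR}\le\sqrt{B/(2n)}.$$

**Remark 3.5.** For small $a$ and $v$, (4) shows a change of regime at $\sigma\sqrt d=C$. Below it, the gradient can cancel all earlier noise, and only the last noise vector matters. Far above it, the capacity is (1). This is the capacity of output perturbation with noise $\sigma\sqrt d/(2C)$ times larger than the noise of a single step.

### 3.2 Tightness Analysis of DPSGD-DC

**Theorem 3.6** (Smooth losses reach the ceiling). *Fix $a,v,\lambda>0$ and $0<\phi<\pi<1$ with*
$$\lambda\,\mathrm{kl}(\pi\Vert\phi)<\mathsf{Cap}(a,v).$$
*There is a constant $\ell_0$ such that the following holds for all large $d$, for $n=\lceil\lambda d\rceil$, and for every $b\le n$. There are a data distribution, $L$-smooth losses with $\eta L\le\ell_0$, a horizon $T=\mathcal O(d^5)$, and an attack with $\mathrm{TPR}\ge\pi$ and $\mathrm{FPR}\le\phi$.*

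*Proof sketch.* A small fraction of the coordinates runs a program that tests which records are present and compresses the answers. The other coordinates store the result as spherical codewords. They are held in place by the maximizing step of Definition 3.1. States that call for different actions are a constant distance apart, so the actions are the gradient steps of a single smooth loss per record. See Appendix C. ∎

By Proposition 3.4, no pair with $\lambda\,\mathrm{kl}(\pi\Vert\phi)>\mathsf{Cap}(a,v)$ is attainable for large $d$. The limiting trade-off curve is therefore exactly
$$\lambda\,\mathrm{kl}(\mathrm{TPR}\Vert\mathrm{FPR})=\mathsf{Cap}(a,v).$$
Approaching this curve and applying (2) gives the next statement.

**Proposition 3.7** (Exact capacity). *For fixed $a,v,\lambda$, for $n=\lceil\lambda d\rceil$, and for any batch sizes,*
$$\lim_{d\to\infty}\frac1d\sup I(\mathcal D;\theta_T)=\mathsf{Cap}(a,v),$$
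*where the supremum is over $T$, smooth losses and distributions of i.i.d. records.*

The ceiling holds even when no meaningful differential privacy guarantee does, so it cannot be derived from one.

**Proposition 3.8** (The two plateaus differ). *Fix $a,v>0$ and let $n=d^2$. Every attack on i.i.d. records has $\mathrm{TPR}-\mathrm{FPR}=\mathcal O(d^{-1/2})$, uniformly in the loss and in $T$. Nevertheless, there are losses with $\eta L=\mathcal O(1)$, a horizon $T$, and two datasets differing in one record whose output laws are at total variation distance $1-o(1)$.*

### 3.3 Privacy Analysis at Low Curvature

The constant $\ell_0$ in Theorem 3.6 cannot be arbitrarily small. The noise keeps pushing the iterate out of the ball, so the projection acts as a contraction, and enough curvature is needed to overcome it.

**Theorem 3.9** (Curvature threshold). *Fix $a,v>0$ and $\ell=\eta L\in(0,1]$.*

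*(i) Suppose $4\ell<v$, that is, $4LD^2<\eta d\sigma^2$. There is a constant $K$ such that the following holds for all large $d$, all $L$-smooth losses, all datasets and all $\delta\in(0,1)$. Runs started at any two points of the ball are within total variation distance $\delta$ after $T_0=\lceil K\log(d/\delta)\rceil$ steps.*

*Consequently, any $(\varepsilon,\delta')$-DP guarantee for $T_0$ iterations gives $(\varepsilon,\delta'+(1+e^\varepsilon)\delta)$-DP for all $T\ge T_0$. Moreover, at every horizon, every attack has $\mathrm{TPR}-\mathrm{FPR}=\mathcal O(\sqrt d\log(dn)/n)$.*

*(ii) Suppose $4\ell>v$ and $\ell\le a$. There are $c>0$ and an $L$-smooth quadratic loss for which runs from two starting points remain at total variation distance $1-o(1)$ for $e^{cd}$ steps.*

*Proof sketch.* Before projection, each step multiplies the variance of the iterate by at least $(1-\ell)^2+v$. The iterate stays in the ball, so the projections must undo this growth. Distances between two coupled runs grow by at most $1+\ell$ per step. The contraction wins when $(1+\ell)^2<(1-\ell)^2+v$. See Appendix D. ∎

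**Remark 3.10.** The bound of Liang et al. (2025) grows for $(1+\ell)^2nb/a^2$ iterations before it levels off. In the regime of part (i), approximate differential privacy levels off after $\mathcal O(\log(d/\delta))$ iterations, independently of $n$ and $b$.

## 4 Numerical Evaluation

We evaluate the formulas only and run no training experiments.

**Effect of the dimension.** Let $C=1$, $D=20$, $\eta=0.1$ and $\sigma=0.02$. The following table gives upper bounds on $I(\mathcal D;\theta_T)$ in nats, using the upper estimate in (4).

| $d$ | $10^5$ | $10^6$ | $10^7$ | $10^8$ |
|---|---|---|---|---|
| Last-step bound | $3.5\cdot10^5$ | $2.3\cdot10^6$ | $1.2\cdot10^7$ | $3.5\cdot10^7$ |
| Theorem 3.3 | $2.5\cdot10^5$ | $3.7\cdot10^5$ | $5.6\cdot10^4$ | $1.1\cdot10^4$ |

For comparison, the RDP plateau in Table 1 has scale $D^2/(\eta\sigma)^2=10^8$ for a single record.

**Effect of the noise scale.** The experiments of Liang et al. (2025) use $C=20$, $\sigma=0.002$, $\eta=0.1$, $D\ge20$ and $d\approx1.1\cdot10^7$. These values satisfy $\sigma\sqrt d<C$, and $\mathsf{Cap}$ exceeds $3$ nats per parameter, against $n=10^4$ records. This suggests that the plateau seen there reflects the particular loss and attack, rather than a limit imposed by double clipping.

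## 5 Conclusions

We have determined the memorization capacity of DPSGD-DC in high dimension, and with it the exact level at which membership inference saturates for worst-case losses. Clipping limits how fast the algorithm can repair stored information, and the ball limits how far apart its codewords can lie. The resulting protection of typical records can coexist with complete exposure of a particular record. At low curvature, the projection protects every record.

## Appendix A: Preliminaries

We use the following standard facts.

**Lemma A.1** (Shannon lower bound). *If $h(X)$ is finite, then for every measurable $f$,*
$$I(X;Y)\ge\frac d2\log\frac{N(X)}{\mathbb E\|X-f(Y)\|^2}.$$

**Lemma A.2** (Tweedie's formula and Stam's inequality). *Let $V$ have a finite second moment, let $G\sim\mathcal N(0,\frac vdI_d)$ be independent of $V$, and let $p$ be the density of $Y=V+G$. Then*
$$\mathbb E[G\mid Y]=-\tfrac vd\nabla\log p(Y),\qquad N(Y)\,\mathbb E\|\nabla\log p(Y)\|^2\ge d^2.$$

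**Lemma A.3** (Gaussian length and spherical caps). *If $\chi$ is the norm of an $\mathcal N(0,I_d/d)$ vector, then $\mathbb E\chi\ge\sqrt{d/(d+1)}\ge1-\frac1{2d}$. If $c$ is uniform on the unit sphere of $\mathbb R^d$, $e$ is a unit vector and $x\in(0,1)$, then $\Pr[\langle c,e\rangle\ge x]\le(1-x^2)^{(d-1)/2}$.*

**Lemma A.4** (Smooth extension; Wells 1973, Le Gruyer 2009). *Let $E\subset\mathbb R^d$, $f:E\to\mathbb R$ and $g:E\to\mathbb R^d$. There is an $M$-smooth function on $\mathbb R^d$ with values $f$ and gradients $g$ on $E$ if and only if, for all $x,y\in E$,*
$$f(y)\le f(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|g(x)-g(y)\|^2.$$

## Appendix B: Proofs for Capacity Analysis

### B.1 Proof of Lemma 3.2

A *configuration* is a quadruple $(X,V,G,H)$ in a real Hilbert space such that, with $Y=V+G$,
$$\|X\|=1,\qquad\|G\|^2=v,\qquad G\perp X,V,\qquad\langle H,G\rangle=\|H\|^2,\qquad\langle H,Y\rangle=v.$$
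It is *$r$-admissible* if $\|V-rX\|\le a$. Define $k,\Gamma\ge0$ by
$$1+k^2=\frac{\|Y\|^2\|H\|^2}{v^2},\qquad\Gamma^2=\frac{\|Y\|^2}v\,\mathrm{dist}^2\big(X,\mathrm{span}(Y,H)\big).$$
The first ratio is at least $1$ by Cauchy–Schwarz.

**(1) The largest possible $\Gamma$.** Put
$$w=\|V\|,\qquad m=\langle V,X\rangle,\qquad\tau=\sqrt{w^2-m^2},\qquad R=\|Y\|=\sqrt{w^2+v}.$$
If $w=0$, then $H=G$, so $k=\tau=0$ and $\Gamma=1$. Suppose $w>0$. There are orthonormal vectors $e_1,e_2,e_3$, in a larger space if necessary, with $Y=Re_1$ and
$$V=\frac wR(we_1+\sqrt v\,e_2),\qquad G=\frac{\sqrt v}R(\sqrt v\,e_1-we_2),\qquad X=\frac m{w^2}V+\frac\tau we_3.$$
Moreover, $H=\frac vR(e_1-ke)$ for a unit vector $e\perp e_1$. For $k>0$, the condition $\langle H,G\rangle=\|H\|^2$ is equivalent to $\langle e,e_2\rangle=\sqrt v\,k/w$.

The component of $(R/\sqrt v)X$ orthogonal to $e_1$ is
$$Q=\frac mwe_2+\frac{R\tau}{w\sqrt v}e_3,\qquad\|Q\|^2=1+\frac{\tau^2}v.$$
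Thus $\Gamma=\mathrm{dist}(Q,\mathbb Re)$ if $k>0$, and $\Gamma=\|Q\|$ if $k=0$. Define $\alpha,\beta\in[0,\pi/2]$ by
$$\sin\alpha=\frac{\sqrt v\,k}w,\qquad\sin\beta=\frac{R\tau}{w\sqrt{\tau^2+v}}.$$
For $k>0$, the lines $\mathbb Re$ and $\mathbb RQ$ make angles $\pi/2-\alpha$ and $\beta$ with $\mathbb Re_2$. The triangle inequality for angles gives
$$\Gamma\le\bar\Gamma(w,\tau,k):=\sqrt{1+\tau^2/v}\,\cos\big((\alpha-\beta)_+\big).\tag{5}$$
For $k=0$, (5) is an equality.

Conversely, let $w>0$ and $w\ge\max\{\tau,\sqrt v\,k\}$. In $\mathbb R^4$, use the displayed formulas with $m=\sqrt{w^2-\tau^2}$ and
$$e=\sin\alpha\,e_2+\cos\alpha\,(\cos\psi\,e_3+\sin\psi\,e_4).$$
They define a configuration. As $\psi$ varies, $\langle e,Q\rangle/\|Q\|$ covers $[\sin(\alpha-\beta),\sin(\alpha+\beta)]$, which contains $\sin((\alpha-\beta)_+)$. Hence equality in (5) is attained.

**(2) Reduction to $r=1$.** The function $\bar\Gamma$ is non-decreasing in $w$. This is clear for $k=0$. For $k>0$, the ratio $\mu=\sin\beta/\sin\alpha$ is non-decreasing in $w$, and $\alpha$ is decreasing in $w$. The quantity
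$$(\alpha-\beta)_+=\alpha-\arcsin(\min\{\mu,1\}\sin\alpha)$$
is non-decreasing in $\alpha$ and non-increasing in $\mu$, which proves the claim.

An $r$-admissible configuration satisfies $(m-r)^2+\tau^2\le a^2$. For $r\in[0,1]$, this gives $|m|\le\bar m:=1+\sqrt{a^2-\tau^2}$. Take the extremal configuration from step (1) with $m=\bar m$ and the same $\tau$ and $k$. It is $1$-admissible, has the same $k$, and has $\Gamma$ at least as large. This also covers $w=0$.

**(3) A $1$-admissible configuration with $\Gamma\ge1$ has $k\le\kappa(a,v)$.** We may assume $k>0$, so $w>0$. We have $\bar\Gamma(w,0,k)=\cos\alpha<1\le\bar\Gamma(w,\tau,k)$. Hence $\bar\Gamma(w,\tau',k)=1$ for some $\tau'\in(0,\tau]$. At this point $\beta<\alpha$, because the prefactor in (5) exceeds $1$.

Put $m'=\sqrt{w^2-\tau'^2}$. Expanding $\cos(\alpha-\beta)$ gives
$$m'\sqrt{w^2-vk^2}=w^2-R\tau'k.$$
Squaring, and using $R^2\tau'^2+vm'^2=w^2(\tau'^2+v)$, we obtain
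$$(\tau'^2+v)k^2-2R\tau'k+\tau'^2=0,\qquad\text{so}\qquad k\le\frac{\tau'(m'+R)}{\tau'^2+v}.$$
Since $m'\ge m$, we have $(m'-1)^2+\tau'^2=w^2+1-2m'\le\|V-X\|^2\le a^2$. Therefore $k\le\kappa(a,v)$.

**(4) Averaging.** Take finitely many $1$-admissible configurations and probability weights $p_i$. Scale the $i$-th by $\sqrt{p_i}$ and form the orthogonal direct sum. The result is a $1$-admissible configuration. Its $\|Y\|^2$ and $\|H\|^2$ are the weighted averages of the individual values, and its squared distance is at least the weighted average. By concavity of the logarithm,
$$\log(1+k^2)\ge\sum_ip_i\log(1+k_i^2),\qquad\log\Gamma\ge\sum_ip_i\log\Gamma_i.$$

**(5) Entropy.** Return to the setting of the lemma and condition on $r$. For almost every $r$, $h(X)$ is finite. Let $Y=V+G$ and $H=\mathbb E[G\mid Y,r]$. With the inner product $\mathbb E[\langle\cdot,\cdot\rangle\mid r]$, the quadruple $(X,V,G,H)$ is an $r$-admissible configuration. Call its parameters $k_r$ and $\Gamma_r$.

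Lemma A.2 gives $N(Y)\|H\|^2\ge v^2$, that is,
$$\Delta(Y\mid r)\le\tfrac d2\log(1+k_r^2).\tag{6}$$
Data processing gives $I(X;Y)\le I(V;Y)=\frac d2\log(N(Y)/v)$. Every element of $\mathrm{span}(Y,H)$ is a function of $Y$. So Lemma A.1 gives $vN(X)\le N(Y)\,\mathrm{dist}^2(X,\mathrm{span}(Y,H))$, that is,
$$\Delta(Y\mid r)\le\Delta(X\mid r)+d\log\Gamma_r.\tag{7}$$
Both $1+k_r^2$ and $\Gamma_r^2$ are at most $\|Y\|^2/v\le1+(1+a)^2/v$. Also $\log\Gamma_r\ge-\Delta(X\mid r)/d$ by (7). Hence both logarithms are integrable.

Suppose the conclusion of the lemma fails. Then (6) and (7) give
$$\mathbb E\log(1+k_r^2)>\log(1+\kappa^2),\qquad\mathbb E\log\Gamma_r>0.$$
The mean of an integrable random vector in $\mathbb R^2$ lies in the convex hull of its range. So the same two inequalities hold for a weighted average over finitely many values of $r$. Steps (2) and (4) produce a $1$-admissible configuration with $k>\kappa$ and $\Gamma>1$. This contradicts step (3). ∎

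### B.2 Proof of Theorem 3.3

Fix the dataset. Write $\theta_t=r_t\Omega_t$ with $r_t=\|\theta_t\|$, and let $\Omega_0$ be an independent uniform direction. Define
$$A_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Omega_t\mid r_t)\,\Vert\,\text{uniform}\big).$$
We show by induction that $A_t\le d\,\mathsf{Cap}(a_d,v)$. The base case is $A_0=0$.

Let $\chi$ be as in Lemma A.3 and independent of everything else, and put $X=\chi\Omega_t$. Then $\mathbb E[\|X\|^2\mid r_t]=1$ and $\mathbb E\,\Delta(X\mid r_t)=A_t$. We have $V_t-r_tX=r_t(1-\chi)\Omega_t+u_t$ and $\mathbb E(1-\chi)^2=2\,\mathbb E(1-\chi)\le1/d$. Therefore
$$\mathbb E[\|V_t-r_tX\|^2\mid r_t]\le\frac1d+\frac ad+a^2=a_d^2.$$
The induction hypothesis and Lemma 3.2 give
$$\mathbb E\,\Delta(Y_t\mid r_t)\le d\,\mathsf{Cap}(a_d,v).\tag{8}$$

By joint convexity, the left side of (8) bounds the relative entropy of $Y_t$ with respect to a mixture of centered isotropic Gaussians. Apply the projection to both laws. Under the projected mixture, the direction is uniform and independent of the norm. Data processing and the chain rule then give $A_{t+1}\le\mathbb E\,\Delta(Y_t\mid r_t)$. This completes the induction, and (8) holds for all $t$.

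It remains to choose a single reference measure. Let
$$s_j=ve^{2j/\sqrt d},\qquad0\le j\le j_0=\Big\lceil\tfrac{\sqrt d}2\log\big(1+(1+a)^2/v\big)\Big\rceil,$$
and let $\tilde\nu$ be the uniform mixture of the laws $\mathcal N(0,s_jI_d/d)$. The moment $s=\mathbb E[\|Y_t\|^2\mid r_t]$ lies in $[v,v+(1+a)^2]$. So $x=\log(s_j/s)\in[0,2/\sqrt d]$ for some $j$. For this $j$,
$$\mathrm{KL}\big(\mathrm{Law}(Y_t\mid r_t)\Vert\mathcal N(0,s_jI_d/d)\big)=\Delta(Y_t\mid r_t)+\tfrac d2(e^{-x}-1+x)\le\Delta(Y_t\mid r_t)+1.$$
Replacing this Gaussian by $\tilde\nu$ costs at most $\log(j_0+1)$. Average over $r_t$, use (8), and let $\nu$ be the projection of $\tilde\nu$. This proves the first claim. The second follows from $I(\mathcal D;\theta_T)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(\theta_T\mid\mathcal D)\Vert\nu)$. ∎

## Appendix C: Proofs for Tightness Analysis

### C.1 Proof of Theorem 3.6

We first define an *ideal process* of the form (3), which is allowed to consult a discrete label. We then show that smooth losses reproduce it with probability $1-o(1)$.

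**(1) Constants.** By continuity, we can choose $\phi'\in(0,\phi)$, $\pi'\in(\pi,1)$, $a'\in(0,a)$, $\bar x\in(0,1)$ and $\gamma\in(0,\bar x/2)$ such that
$$\frac{\bar x}{\sqrt{1-\bar x^2}}<\kappa(a',v),\qquad(1+\gamma)\lambda\,\mathrm{kl}(\pi'\Vert\phi')<-\frac{1-\gamma}2\log\big(1-(\bar x-2\gamma)^2\big).\tag{9}$$
Next choose a large integer $M$, a small $\delta>0$, and an integer $J\ge10M\lambda/\delta^3$. None of these depends on $d$. In this appendix, $\delta$ is not a privacy parameter.

Split the coordinates into three parts:

- $J$ *storage blocks*, each of dimension $d'=\lfloor(1-\delta^3)d/J\rfloor$;
- one *probe* coordinate $z$;
- a *register* with the remaining $d_0=(\delta^3+o(1))d$ coordinates.

The records are uniform on a set consisting of $J$ groups of $N'=\lceil Mn/J\rceil$ elements each. With probability $1-o(1)$, each group contains at most $n'=(1+\gamma)n/J$ of the training records.

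**(2) Compressing a group.** There is a family $\mathcal F$ of subsets of $[N']$, each of size at most $\phi'N'+n'+1$, such that
$$\log|\mathcal F|\le n'\,\mathrm{kl}(\pi'\Vert\phi')+\mathcal O(\log d),\tag{10}$$
and every $S\subset[N']$ with $|S|\le n'$ satisfies $|S\cap F|\ge\pi'|S|$ for some $F\in\mathcal F$.

To see this, include each element in $F$ independently with probability $\phi'$. By the standard binomial lower bound, $|S\cap F|\ge\pi'|S|$ has probability at least $\exp(-n'\mathrm{kl}(\pi'\Vert\phi')-\mathcal O(\log d))$. Independently, $|F\setminus S|\le\phi'N'+1$ has probability at least $1/2$. Hence a number of independent draws satisfying (10) fails for a given $S$ with probability at most $e^{-N'}$. Take a union bound over the at most $2^{N'}$ sets $S$, and discard the oversized draws.

For each block and each $F\in\mathcal F$, draw an independent uniform unit vector in $\mathbb R^{d'}$. We call these vectors *codewords*.

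**(3) Steering a block.** Let $(m,\tau)$ attain $\kappa(a',v)$. Then $m\ge1$ and $\tau>0$. Put $w=\sqrt{m^2+\tau^2}$ and $R=\sqrt{w^2+v}$, so that $\kappa(a',v)=\tau/(R-m)$. Define
$$x_0=0,\qquad x_{i+1}=\min\Big\{\bar x,\ \frac{mx_i+\tau\sqrt{1-x_i^2}}R\Big\}.$$
By (9), $(mx+\tau\sqrt{1-x^2})/R-x$ has a positive minimum on $[0,\bar x]$. So the sequence increases to $\bar x$ at a finite index $i_0$ and stays there.

Consider the planar points
$$P_i=\Big(x_i,\sqrt{1-x_i^2}\Big),\qquad P_i'=\Big(Rx_{i+1},\sqrt{w^2-R^2x_{i+1}^2}\Big).$$
Let $\psi_i$ and $\omega$ be the polar angles of $P_i$ and $(m,\tau)$. Then $w\cos\psi_i\le Rx_{i+1}\le w\cos(\psi_i-\omega)$. So $P_i'$ is well defined, has length $w$, and makes an angle of at most $\omega$ with $P_i$. It follows that $\|P_i'-P_i\|\le\|(m,\tau)-(1,0)\|\le a'$.

We use four kinds of *moves*, each of length at most $a'$:

| Move | From | To |
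|---|---|---|
| start-up, at times $0\le t<\lceil1/v\rceil$ | $(0,\sqrt{tv})$ | $(0,\sqrt{tv})$ |
| idle | $(0,1)$ | $(0,w)$ |
| write, for $0\le i<i_0$ | $P_i$ | $P_i'$ |
| hold | $P_{i_0}$ | $P_{i_0}'$ |

Let $\vartheta$ be a block multiplied by $\sqrt{d/d'}$. Let $c$ be its codeword, with $c=0$ during start-up and idling. Put $\vartheta_\perp=\vartheta-\langle c,\vartheta\rangle c$, and call $(\langle c,\vartheta\rangle,\|\vartheta_\perp\|)$ the *position* of the block. A move to $(x',y')$ sets the rescaled block of $V_t$ to
$$x'c+y'\frac{\vartheta_\perp}{\max\{\|\vartheta_\perp\|,y_0\}},\qquad y_0=\tfrac12\min\{\sqrt v,\sqrt{1-\bar x^2}\}.\tag{11}$$

**(4) The program.** Put $\rho_*=1/(2+a+2\sqrt v)$. All blocks perform start-up and then idle. The program then treats the groups in order. For group $i$, it does the following.

1. It tests every element of the group and puts the answers in a buffer of $N'$ bits.
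2. It selects the first $F\in\mathcal F$ covering a $\pi'$ fraction of the elements found, or a default set if there is none.
3. It writes the codeword of $F$ into block $i$ and clears the buffer. Block $i$ holds from then on.

The test of an element $j$ consists of $n^3$ trials. Each trial has three stages.

- *Kick.* For one step, the probe coordinate of $V_t$ is $\delta$ times the fraction of the batch equal to $j$.
- *Amplify.* For $d$ steps, it is $\mathrm{clip}_\delta(6z/\rho_*)$.
- *Read.* In one step, the sign of $z$ is added to a counter.

In read steps and outside trials, the probe coordinate of $V_t$ is $0$. The counter starts each test at $0$, and $j$ is declared present if it ends at $n^2/20$ or above. The program finishes at a deterministic time $T=\mathcal O(d^5)$.

The program state $q$ consists of the time, the counter and the buffer. By the choice of $J$, it takes at most $2^{N'}\mathrm{poly}(d)\le e^{d_0/8}$ values. By Lemma A.3 and greedy packing, we can assign to the states unit vectors $e_q\in\mathbb R^{d_0}$ with pairwise inner products below $1/2$. The register of $V_t$ is set to $\delta e_{q'}$, where $q'$ is the next state.

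This defines the ideal process. It always has $\|V_t\|\le2+a$, so $\rho_t\ge\rho_*$ whenever $\|G_t\|\le2\sqrt v$. Its *label* consists of $q$, the codewords being held, and, in a read step, the sign of $z$.

**(5) The blocks stay in position.** For small $\delta$, the following events hold at all $T$ steps, except with probability $e^{-\Omega(d)}$.

- (a) The noise has norm at most $2\sqrt v$ in total, at most $\delta/2$ on the probe, and at most $\delta/10$ on the register.
- (b) The noise takes each block from its position $(x,y)$ in $V_t$ to within $\delta^2$ of $(x,\sqrt{y^2+v})$.
- (c) When writing begins, $|\langle c,\vartheta\rangle|\le\delta^2\|\vartheta\|$.
- (d) Every unused codeword $c'$ of a block satisfies $\langle c',\vartheta\rangle\le(\bar x-2\gamma)\|\vartheta\|$.

Events (a) and (b) follow from Gaussian concentration. For (c) and (d), note that $F$ is selected before any codeword of its block is consulted, and that afterwards only the selected codeword is consulted. So the selected codeword is independent of the block when writing begins, and the unused codewords are independent of the trajectory. Lemma A.3 gives (c). Together with (9), (10) and $\delta^3<\gamma$, it also gives (d).

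We claim that on these events, every block is within $\mathcal O(\delta^2)$ of the starting point of its current move. The implied constant does not depend on $t$ or $J$.

Suppose this holds at time $t$. Then (11) puts the block of $V_t$ exactly at the target $(x',y')$, because either $\|\vartheta_\perp\|\ge y_0$ or $t=0$. Thus earlier errors are erased. The number $R_t=\sqrt{x'^2+y'^2+v}$ is the same for all blocks, and equals $R$ after start-up. By (a) and (b), $\|Y_t\|^2=R_t^2+\mathcal O(\delta^2)$. The new position is therefore
$$\frac{(x',\sqrt{y'^2+v})}{\max\{1,R_t\}}+\mathcal O(\delta^2).$$
The leading term is the starting point of the next move. Event (c) handles the switch from idling to writing. This proves the claim.

In particular, a holding block satisfies $\|\vartheta\|\ge1/2$ and $\langle c,\vartheta\rangle\ge(\bar x-\gamma)\|\vartheta\|$.

**(6) The tests are correct.** Fix the dataset, the codewords and the history before a trial. Let $s=\sqrt{v/d}$. Let $z_0$ be the probe coordinate of $Y_t$ in the kick step, and $z_1,\dots,z_d$ its values in the amplification steps. Then
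$$z_i=\mathrm{clip}_\delta(6\rho z_{i-1}/\rho_*)+sZ_i,$$
where $\rho$ is the preceding projection factor and the $Z_i$ are standard normal.

*Growth.* Suppose $z_i\ge s$ and the projection factor of that step is at least $\rho_*$. For large $d$, with conditional probability at least $3/4$, all later factors in the trial are at least $\rho_*$ and
$$sZ_{i+p}\ge-\min\{2^{p+1}s,\delta/2\}\qquad\text{for }1\le p\le d-i.$$
On this event, induction gives $z_{i+p}\ge\min\{2^ps,\delta/2\}$. The symmetric statement holds if $z_i\le-s$.

*Saturation.* From any state, the next value satisfies $|z_i|\ge s$ with probability at least $0.3$. So each window of $\mathcal O(\log d)$ steps reaches $|z_i|\ge\delta/2$ with conditional probability at least $1/5$. On event (a), this bound then persists until the end of the trial. Hence, except with probability $e^{-\Omega(d/\log d)}$, every read step has $|z|\ge\rho_*\delta/2$.

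*Bias.* Let $f_i(x,W)$ be the conditional mean of $\mathrm{sign}(z_d)$, given $z_i=x$ and the other coordinates $W$ of $Y_t$ in that step. We claim that $f_i$ is odd in $x$ and non-negative for $x\ge0$. For any bounded function $f$ with these two properties and any $g\ge0$,
$$\mathbb Ef(g+sZ)=\int_0^\infty f(x)\,[\varphi_s(x-g)-\varphi_s(x+g)]\,dx\ge0,\tag{12}$$
where $\varphi_s$ is the $\mathcal N(0,s^2)$ density. During amplification, the projection factor and the next $W$ depend on $x$ only through $|x|$. The next $W$ is also independent of the next probe noise. The claim follows from (12) by backward induction.

If $j$ is absent, the kick is $0$, so the sign has mean $0$.

Suppose $j$ is present, and let $\mu$ be the fraction of the batch equal to $j$. Then $\mathbb E\mu\ge1/n$. The growth estimate gives $f_0(x,W)\ge1/2$ whenever $x\ge s$ and the projection factor is at least $\rho_*$. Apply (12) with $g=\delta\mu$, which is at least $s\mu$ for large $d$. The mean of the sign is then at least
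$$\tfrac12\Pr[|Z-1|\le\mu]-e^{-\Omega(d)}\ \ge\ 0.12\,\mathbb E\mu-e^{-\Omega(d)}\ \ge\ \frac1{10n}.$$
By Azuma's inequality over the $n^3$ trials, each test errs with probability $e^{-\Omega(n)}$.

All the events in steps (1), (5) and (6) hold together with probability $1-o(1)$. We fix codewords for which this remains true.

**(7) Smooth losses.** For a label $\Lambda$, let $E_\Lambda$ be the set of points of the unit ball with the properties established above for that label. These are the block positions, the two codeword inequalities for holding blocks, the bound $|z|\le3\delta/2$, the signed bound on $z$ in a read step, and a register of the form
$$\rho(\delta e_q+g),\qquad\rho\in[\rho_*,1],\quad\|g\|\le\delta/10.$$
For the initial label, let $E_\Lambda=\{0\}$.

These sets are separated by a constant independent of $d$:

- Different program states give registers at distance at least $\rho_*\delta/2$.
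- Different signs give probes at distance at least $\rho_*\delta$.
- Different held codewords give block directions at distance at least $\gamma$, and hence points at distance at least $\gamma/(4\sqrt J)$.

Fix a label $\Lambda$ and a record $j$, and consider the map $\theta_t\mapsto V_t$ for a batch consisting only of $j$. It is the gradient of a function $\Phi_{\Lambda,j}$ with $\Phi_{\Lambda,j}(0)=0$, namely a sum of linear and Huber functions. This gradient has norm at most $2+a$ and Lipschitz constant at most $\max\{w/y_0,6/\rho_*\}$. Averaging it over a batch gives the ideal $V_t$. On $E_\Lambda$, step (5) gives
$$\|\nabla\Phi_{\Lambda,j}(\theta)-\theta\|\le a'+\mathcal O(\delta)\le a.\tag{13}$$

For each $j$, prescribe the values and gradients of $\Phi_{\Lambda,j}$ on each $E_\Lambda$. The condition of Lemma A.4 holds with a constant $M_0$ independent of $d$. For two points in the same set, this follows from smoothness. For points in different sets, it follows from separation and the boundedness of the values and gradients.

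Let $\Phi_j$ be the resulting $M_0$-smooth extension. In the original units, define
$$l_j(\theta)=\frac1\eta\Big(\frac12\|\theta\|^2-D^2\Phi_j(\theta/D)\Big).$$
These losses are $L$-smooth with $\eta L\le\ell_0:=1+M_0$. By (13), clipping is inactive on every $E_\Lambda$. Run DPSGD-DC with the same batches and noise as the ideal process. By induction, the two coincide on the good event.

**(8) The attack.** In each block of $\theta_T$, select the codeword with the largest inner product. This gives a set in $\mathcal F$ for each group. Report a record as a member if it belongs to the set of its group. By step (2),
$$\mathrm{FPR}\le\phi'+(n'+1)/N'\le\phi'+3/M.$$
On the good event, the sets cover a $\pi'$ fraction of the distinct training records. The expected number of distinct records is at least $(1-1/M)n$, so
$$\mathrm{TPR}\ge\pi'(1-1/M)-o(1).$$
For large $M$, these rates are at most $\phi$ and at least $\pi$, respectively. ∎

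### C.2 Proof of Proposition 3.8

The first claim is Proposition 3.4 with $B=\mathcal O(d)$.

For the second, use the construction above with the record set $\{1,2\}$. Keep all blocks idle after start-up, test only the element $1$, and stop. Steps (5)–(7) apply to every fixed dataset, and the horizon and the number of program states are still polynomial in $d$. With probability $1-o(1)$, the final register reveals whether the element $1$ is present. It therefore distinguishes $(2,2,\dots,2)$ from $(1,2,\dots,2)$. ∎

## Appendix D: Proof of Theorem 3.9

Put $q=\sqrt{(1-\ell)^2+v}$. Then $q>1+\ell$ if and only if $v>4\ell$.

**Part (i).** Fix an integer $k$, a starting point, and the batches of the next $k$ steps. Below, $o(1)$ refers to $d\to\infty$ and is uniform in the starting point, the batches and the losses.

Clipping is non-expansive, so $u_t$ is an $\ell$-Lipschitz function of $\theta_t$. For $t<k$, the factor $\rho_t$ is therefore a Lipschitz function of $(G_0,\dots,G_t)$, with a constant depending only on $k$. The Gaussian Poincaré inequality gives $\mathrm{Var}(\rho_t)=\mathcal O(1/d)$. Let $\bar\rho_t=\mathbb E\rho_t$. Since $\rho_t\in[0,1]$ and $\mathbb E\|Y_t\|^4$ is bounded,
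$$\mathbb E\|\theta_{t+1}-\bar\rho_tY_t\|^2=o(1).$$

Let $y_t^2=\mathbb E\|\theta_t-\mathbb E\theta_t\|^2\le1$. The map $\theta_t\mapsto V_t$ multiplies distances by at least $1-\ell$. Hence
$$y_{t+1}^2\ge\bar\rho_t^2\big((1-\ell)^2y_t^2+v\big)-o(1).$$
This gives $y_1^2\ge\bar\rho_0^2v-o(1)$ and $y_{t+1}^2\ge\bar\rho_t^2q^2y_t^2-o(1)$. Since $y_k\le1$ and the $\rho_t$ concentrate,
$$\mathbb E\prod_{t<k}\rho_t\le v^{-1/2}q^{1-k}+o(1).\tag{14}$$

Two vectors $Y,Y'$ with projection factors $\rho,\rho'$ satisfy
$$\rho\rho'\|Y-Y'\|^2-\|\rho Y-\rho'Y'\|^2=(\rho'-\rho)\big(\rho\|Y\|^2-\rho'\|Y'\|^2\big)\ge0,$$
because $\rho$ is non-increasing in $\|Y\|$ and $\rho\|Y\|^2$ is increasing. Two runs with the same batches and noise therefore satisfy
$$\|\theta_k-\theta_k'\|\le(1+\ell)^k\|\theta_0-\theta_0'\|\prod_{t<k}\sqrt{\rho_t\rho_t'}.$$
Choose $k$ with $(1+\ell)^kv^{-1/2}q^{1-k}\le1/4$. By Cauchy–Schwarz and (14), for large $d$ the expected distance halves every $k$ steps.

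One more step turns an expected distance $x$ into a total variation distance of at most $x\sqrt{d/v}$. This proves the bound on $T_0$.

For $T\ge T_0$, condition on $\theta_{T-T_0}$. For every dataset, the laws of $\theta_T$ and $\theta_{T_0}$ are then within total variation distance $\delta$. The privacy statement follows.

Finally, replacing one record changes the law of a step by at most $\frac bn\cdot\frac C{b\sigma}$ in total variation. Therefore $\mathrm{TPR}-\mathrm{FPR}\le T_0C/(n\sigma)+2\delta$. Use $C/\sigma=a\sqrt{d/v}$ and take $\delta=1/(2n)$.

**Part (ii).** Give every record the loss $\frac L2(\|\theta\|^2-2\langle\theta,e_1\rangle^2)$. Since $\ell\le a$, clipping is inactive on the ball.

If $\theta_t$ has first coordinate $x>0$, then $V_t$ has first coordinate $(1+\ell)x$, and $\|V_t\|^2\le(1-\ell)^2+4\ell x^2$. Let
$$g(x)=\frac{(1+\ell)x}{\max\{1,\sqrt{q^2+4\ell x^2}\}}.$$
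For each fixed $\gamma>0$, Gaussian concentration shows that the next first coordinate is at least $g(x)-\gamma$, except with probability $e^{-\Omega(d)}$.

The function $g$ is increasing. Since $q<1+\ell$, we have $g(x_*)>x_*$ for some $x_*\in(0,1)$. Take $\gamma=g(x_*)-x_*$. By a union bound, with probability $1-o(1)$ the run from $e_1$ keeps its first coordinate at least $x_*$ for $e^{cd}$ steps. By symmetry, the run from $-e_1$ keeps it at most $-x_*$. ∎

## Appendix E: Further Discussion and Limitations

**Scope of the upper bound.** The proof of Theorem 3.3 uses only that $\|u_t\|\le a$ and that $G_t$ is fresh. It therefore also covers shuffled or adaptively chosen batches and losses that change over time.

**Limitations.** Exactness is proved as $d\to\infty$ with $a$ and $v$ fixed. Theorem 3.3 holds in every dimension, but may be loose when $\eta C\ll D/\sqrt d$. The losses in Theorem 3.6 are designed adversarially, and $\ell_0$ depends on the parameters, including the gap to the limiting curve. Theorem 3.9(ii) establishes sharpness for the forgetting time, not for the privacy loss.

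**Future work.** We have not determined the best attack for a prescribed value of $\eta L$ between the regimes of Theorems 3.9 and 3.6.
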